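# ω-Regular Robustness for LTL: Polynomially Many Ranks and Doubly Exponential Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisman and Sudit derive from every ω-regular language a measure of how robustly a word satisfies it. Their automaton for this measure can be exponentially larger than a parity automaton, so robust synthesis from LTL appears to require triply exponential time. We show that it does not. The reason is a new property of LTL itself: a future-time formula of length $n$ is recognized by a deterministic parity automaton whose ranks are at most $n^4$, whereas the standard translations give an exponential bound. We deduce that synthesizing a correct finite-state system whose period values meet a given threshold is 2EXPTIME-complete, as is plain LTL synthesis. The corresponding model-checking problem is EXPSPACE-complete. Our thresholds leave out the least significant component of the measure, the spoke value. The bounds require the formula to be written out in full. If subformulas may be shared, the two problems become 3EXPTIME-complete and 2EXPSPACE-complete, and even nearly optimal systems may need triply exponentially many states.

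## 1 Introduction

Two systems may both satisfy a specification, one comfortably and the other only just. Fisman and Sudit [FS25a] proposed to read this difference off the specification alone. Starting from the natural ranks of infinite words [ES22] and of infixes [BL24], they give each letter of a word a rank and a color. The robustness value of a lasso word consists of its acceptance bit, the average score of the colors in its period, and a value for its spoke. They compute it with an automaton, which they later use to recommend actions at runtime [FS25b].

This measure concerns a single word, and its algorithms start from a deterministic parity automaton (DPA). We would like to start from an LTL formula, and to verify or synthesize a *system* all of whose executions are robust.

**The cost of robustness.** The measure was designed as a refinement of the five-valued logic rLTL [TN16]. A main attraction of that logic and its relatives is that they keep the complexity of LTL [NWZ18]. For the semantic measure the outlook is worse. A DPA for a formula is doubly exponential, and the robustness automaton may be exponential in the DPA [FS25a]. We will see that the cost is doubly exponential in the number of natural ranks. So we need to know how high an LTL formula can reach in Wagner's hierarchy [Wag79].

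**Example 1.1 (The least recurring number).** Let each letter be a number with bits $p_1,\dots,p_h$, most significant first. Put $C_0=\mathit{true}$ and
$$\beta_j=\neg\mathbf{GF}(C_{j-1}\wedge\neg p_j),\qquad C_j=C_{j-1}\wedge(p_j\leftrightarrow\beta_j).$$
Then $\beta_j$ is the $j$-th bit of the least number that occurs infinitely often. Thus $\neg\beta_h$ is a parity condition with $2^h$ ranks, and it has only $O(h)$ distinct subformulas. However, $C_j$ mentions $C_{j-1}$ twice, so the formula has exponential length when written out.

**The results.** We show that such duplication cannot be avoided.

**Theorem 1.2 (Ranks of LTL).** *Let $\varphi$ be a future-time LTL formula of length $n$. Then the inclusion measure of its language and all natural ranks of words are at most $n^4$. In particular, $\varphi$ has a DPA with $2^{2^{O(n)}}$ states and ranks in $[0..n^4]$.*

To our knowledge, the best previous bound on the number of ranks is $2^{O(n)}$, obtained by determinization [VW94, Pit07] or by direct translation [EKS20].

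We call a formula given with shared subformulas a *circuit*. A *monitor* is a deterministic finite automaton that outputs the rank and color of each letter, which is the task of the robustness automaton.

**Theorem 1.3 (The cost of robustness).** *For thresholds on the acceptance bit and the period value (Definition 2.5), the following hold.*

| Specification | Worst-case monitor size | Robust model checking | Robust synthesis |
|---|---|---|---|
| formula of length $n$ | $2^{2^{n^{\Theta(1)}}}$ | EXPSPACE-complete | 2EXPTIME-complete |
| circuit of size $n$ | $2^{2^{2^{\Theta(n)}}}$ | 2EXPSPACE-complete | 3EXPTIME-complete |

Plain synthesis is 2EXPTIME-complete for both formulas and circuits [PR89, Ros92]. Robustness therefore leaves the complexity class of synthesis unchanged for formulas, and adds an exponential for circuits.

**Earlier ideas that we use.** Flowers are due to Niwiński and Walukiewicz [NW98], and heavy paths to Sleator and Tarjan [ST83]. Classifying words by the limit behavior of subformulas is the idea behind the translations of [EKS20]. The alternating products of Section 4 follow the approach of Ehlers and Khalimov to natural ranks for LTL [EK24]. We leave these products nondeterministic, so that we can track all suffixes at once. Synthesis with lexicographic mean payoffs, for weights supplied by the user, goes back to [BCHJ09]. From [FS25a] we use only definitions.

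The proofs are given in the appendix.

## 2 Preliminaries

Positions in words start at $1$. We write $w[i..j]$ for an infix, $w[..j]$ for a prefix, and $w[..j)$ for $w[..j-1]$. A *lasso* is a word $uv^\omega$. For a language $L\subseteq\Sigma^\omega$, we write $x\sim y$ if $xw\in L\Leftrightarrow yw\in L$ for all $w$, and $[x]$ for the *class* of $x$. The class is *trivial* if $x\Sigma^\omega$ is contained in $L$ or disjoint from it. We put $\mathrm{par}(w)=0$ if $w\in L$, and $\mathrm{par}(w)=1$ otherwise. The symbol $\equiv$ denotes equality modulo $2$.

A DPA accepts if the least rank seen infinitely often is even. The *inclusion measure* of $L$ is the greatest length of a chain $S_1\subset\dots\subset S_k$ of reachable strongly connected sets of states that are alternately accepting and rejecting. It is the same in every DPA for $L$ [Wag79]. If it is $k$, every DPA for $L$ can be re-ranked with ranks in $[0..k]$ without changing its language [NW98, CM99].

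LTL formulas are built from propositions and *true* using $\neg$, $\mathbf X$, $\mathbf U$ and binary Boolean connectives. The operators $\mathbf F$ and $\mathbf G$ are the usual abbreviations. The *length* of a formula is the number of nodes in its syntax tree, and $|\varphi|$ is the number of leaves. The *size* of a circuit is its number of nodes. A circuit of size $n$ unfolds into a formula with at most $2^n$ leaves.

A formula of length $n$, or a circuit of size $n$, translates into a nondeterministic Büchi automaton (NBA) with $2^{O(n)}$ states [VW94]. An NBA with $b$ states translates into a DPA with $O(b)$ ranks, whose states and transitions are computable in space polynomial in $b$ [Pit07].

We now recall the measure. For an infinite set $I$ of positions, $\mathrm{inj}_I(w)$ is the set of words obtained from $w$ by inserting, after each $i\in I$, a possibly empty word $z$ with $w[..i]z\sim w[..i]$.

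**Definition 2.1 (Natural rank of a word [ES22]).** The rank $\Omega(w)$ is the least $j\ge0$ with $j\equiv\mathrm{par}(w)$ that has a *witness*. A witness is an infinite set $I$ such that every $w'\in\mathrm{inj}_I(w)$ with $\mathrm{par}(w')\ne\mathrm{par}(w)$ has $\Omega(w')<j$.

**Definition 2.2 (Natural rank of an infix [BL24, FS25a]).** We put $\Omega(u,v)=-2$ if $uv\Sigma^\omega\subseteq L$, and $\Omega(u,v)=-1$ if $uv\Sigma^\omega\cap L=\emptyset$. Otherwise
$$\Omega(u,v)=\max\{\Omega(u(vz)^\omega)\mid vz\ne\varepsilon,\ uvz\sim u\},$$
or $\infty$ if this set is empty. We abbreviate $\Omega(w[..j),w[j..t])$ by $\Omega(w,j,t)$.

**Definition 2.3 (Natural rank of a letter [FS25a]).** The *reset points* start with $r(0)=1$. Let $i=r(t-1)$. Position $t$ is *influential* if some $j\in[i..t]$ satisfies $\Omega(w,i,t)=\Omega(w,j,t)<\Omega(w,j,t-1)$.

1. If $t$ is influential, $r(t)$ is the largest $j\in[i..t]$ with $\Omega(w,j,t)=\Omega(w,i,t)$.
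2. Otherwise, let $l$ be least in $[i..t]$ with $\Omega(w,l,t)=\Omega(w,t,t)$. Then $r(t)$ is the largest $j\in[l..t]$ such that $w[j..t]$ is *equivalent* to $w[l..t]$. This means that $\Omega(w[..j),w[j..t]v)=\Omega(w[..l),w[l..t]v)$ for all $v\in\Sigma^*$.

The rank of the $t$-th letter is $\Omega(w,r(t),t)$.

**Definition 2.4 (Colors and value [FS25a]).** A letter of rank $-2$ is *white* and scores $(1,0)$. A letter of rank $-1$ is *black* and scores $(-1,0)$. Such letters are deleted before later letters are ranked. Any other letter whose rank is finite and at most that of the previous letter is *green*, scoring $(0,1)$, if its rank is even, and *red*, scoring $(0,-1)$, if it is odd. The remaining letters score $(0,0)$.

The *period value* $\mathrm{pv}(w)$ of a lasso is the limit of its average scores. We put $\mathrm{val}(w)=(a,\mathrm{pv}(w))$, where $a=1$ if $w\in L$ and $a=-1$ otherwise. Values are ordered lexicographically.

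The period value is thus the average score on the loop that a monitor eventually follows, which is how it is computed in [FS25a]. Our results hold whether or not a deleted letter counts as "the previous letter". We omit the spoke value, which only breaks ties in $\mathrm{val}$.

**Definition 2.5 (The problems).** Both problems receive a specification and a pair $\theta\in[-1,1]^2$ of rationals in binary.

- *Robust model checking* also receives $a\in\{-1,1\}$ and a finite rooted graph whose edges are labeled by Boolean formulas over the propositions. It asks whether every lasso trace of the graph has $\mathrm{val}(w)>(a,\theta)$.
- *Robust synthesis* also receives a partition of the propositions into inputs and outputs. It asks whether some finite Mealy machine has $\mathrm{val}(w)\ge(1,\theta)$ on all its lasso traces. Such a machine realizes the specification.

## 3 Bounding the ranks of a formula

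**Definition 3.1 (Flower).** A *flower of height $k$* for $L$ consists of a word $u$, nonempty words $x_1,\dots,x_k$, and a bit $e$, such that for every $i\le k$,
$$\mathrm{par}(u\,x_{j_1}x_{j_2}\cdots)\equiv i+e$$
whenever all indices $j_t$ are at most $i$ and infinitely many equal $i$.

An alternating chain $S_1\subset\dots\subset S_k$ gives a flower. Take $u$ leading to a state of $S_1$, and let $x_i$ loop on that state while visiting exactly $S_i$.

**Theorem 3.2 (Flowers of LTL).** *Every flower for the language of a formula $\varphi$ has height at most $|\varphi|^4$.*

The intuition is that an until operator has two uses. It can look a finite distance ahead, and pass local information to its parent. Or it can test what happens in the limit, in which case it passes on a single bit. In Example 1.1 one copy of $C_{j-1}$ serves the first purpose and another serves the second. We let the *smaller* argument of an until decide which use is being made of it.

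At each binary node, call a child with fewest leaves *light* and the other child *heavy*. The child of a unary node is heavy. A word is *recurrent* if each of its infixes occurs infinitely often.

**Definition 3.3 (Modes and views).** The *trigger* of a node $\alpha\mathbf U\beta$ is $\beta$ if $\beta$ is light, and $\neg\alpha$ if $\alpha$ is light. The *mode* of the node on a recurrent word $w$ is *local* if its trigger holds infinitely often. Otherwise its mode is its truth value at position $1$.

The *view* of a subformula $\psi$ on $w$ is obtained from its syntax tree by labeling the until nodes with their modes, and deleting everything below the non-local ones.

**Lemma 3.4 (Locality).** *Let $w$ be recurrent and let $\psi$ be a subformula.*

1. *If $\psi$ is an until node that is non-local on $w$, it has the same truth value at all positions of $w$.*
2. *For each position $t$ there is an $l$ with the following property. If $w'$ is recurrent, $\psi$ has the same view on $w$ and $w'$, and $w'[t'..t'+l]=w[t..t+l]$, then $\psi$ holds at $t'$ in $w'$ iff it holds at $t$ in $w$.*
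3. *If $w'$ is recurrent and contains every infix of $w$, and $\psi$ has the same view on both, then each truth value that $\psi$ takes in $w$ is taken infinitely often in $w'$.*

Fix recurrent words $w_1,\dots,w_k$ such that $w_{i+1}$ contains every infix of $w_i$. *Step $i$* is the passage from $w_i$ to $w_{i+1}$. Let $P(\psi)$ be one plus the number of steps at which some until node of $\psi$ changes its mode.

**Lemma 3.5 (Few changes).** $P(\psi)\le|\psi|^4$.

The proof follows the path of heavy children from $\psi$. The non-local nodes cut it into stretches that communicate through single bits. Hence each change in a light subtree accounts for only a constant number of changes on the path.

Theorem 3.2 follows by building words $w_1,\dots,w_k$ from a flower, such that some mode must change at every step.

## 4 Computing the ranks of letters

We turn to the construction of a monitor. It has to follow the ranks of many suffixes at once, which calls for a subset construction. We save an exponential by applying this construction to nondeterministic automata that describe the natural ranks.

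Let $\mathcal B_0$ be an NBA for $L$ and $\mathcal B_1$ an NBA for its complement. Let $b\ge\max(2,|\Sigma|)$ bound their sizes.

**Definition 4.1 (The automata $\mathcal N_c$).** The automaton $\mathcal N_0$ consists of the classes and the transitions $[u]\xrightarrow{\sigma}[u\sigma]$ that lie on cycles. For $c\ge1$, form the product of $\mathcal N_{c-1}$ and $\mathcal B_{c\bmod2}$. The *class* of a state is its component in $\mathcal N_0$. Keep a state $(s,p)$ only if $\mathcal B_{c\bmod2}$ can reach $p$ on some word in the class of $s$. Then $\mathcal N_c$ is the disjoint union of those maximal strongly connected components that contain a cycle through an accepting state of $\mathcal B_{c\bmod 2}$.

A word *has a tail in $\mathcal N_c$* if it can be written as $uw'$, where $w'$ labels an infinite path of $\mathcal N_c$ from a state of class $[u]$.

**Lemma 4.2 (Correctness of $\mathcal N_c$).**

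1. *$\Omega(w)\ge c$ iff $w$ has a tail in $\mathcal N_c$.*
2. *If $[uv]$ is not trivial, then $\Omega(u,v)$ is the largest $c$ such that $v$ labels a path of $\mathcal N_c$ from a state of class $[u]$. It is $\infty$ if there is no such $c$.*
3. *If $c\ge1$ and $\mathcal N_c$ is nonempty, then $L$ has a flower of height $c$.*

Theorem 1.2 follows from Theorem 3.2, items 1 and 3, and the facts recalled in Section 2.

**Definition 4.3 (Profile).** The *profile* $\pi(u,v)$ is the set of all states, in all the $\mathcal N_c$, that can be reached by reading $v$ from a state of class $[u]$.

The profile and the class $[uv]$ determine $\Omega(u,vz)$ for every $z$. Moreover, $\pi(x,yv)\subseteq\pi(xy,v)$. So the profiles of the suffixes of a word form a chain, which a monitor can store.

**Theorem 4.4 (The monitor).** *Suppose that $L$ has no flower of height above $k$, and let $M=b^{k+1}$. Then $L$ has a monitor with $2^{O(M^2)}$ states, whose transitions can be computed in space polynomial in $M$.*

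By Theorem 3.2 we can take $M=2^{O(n^5)}$ for a formula of length $n$, and $M=2^{2^{O(n)}}$ for a circuit of size $n$.

## 5 Verifying and synthesizing robust systems

We combine the monitor, which supplies the scores, with an ordinary DPA, which supplies the acceptance bit.

**Theorem 5.1 (Algorithms).** *With $M$ as above, robust model checking can be solved in space polynomial in $M$ and the input length. Robust synthesis can be solved in time $2^{M^{O(1)}}q^{O(1)}$, where $q$ is a common denominator of the entries of $\theta$.*

The lexicographic order causes no difficulty. Until the first white or black letter, the first coordinate of every score is zero. After that letter, acceptance is already decided. So the parity condition only ever meets one coordinate of the scores.

Theorems 4.4 and 5.1 give all the upper bounds of Theorem 1.3.

## 6 Matching lower bounds

We construct a language with about $2K$ natural ranks in which the rank of a letter depends on a letter more than $2^K$ steps earlier. This distance is measured by a $K$-bit counter. On any one word, the specification checks the evolution of only one bit of the counter. But a word has the highest natural rank only if *all* the checks succeed.

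### 6.1 The language

Fix $h\ge1$, and put $K=2^h$ and $N=2K\cdot2^K$. Fix a finite set $\Gamma$ and relations $\mathrm{Adj}\subseteq\Gamma\times\{0,1\}\times\Gamma$ and $\mathrm{Rel}\subseteq\Gamma\times\Gamma$. A letter has the following fields.

- An *index* in $[0..2K-1]$.
- A counter bit $a$ and a carry bit $c$, relevant only at even indices. A *wrap* is a letter of index $2K-2$ with $a=c=1$.
- A *data symbol* in $\Gamma\cup\{\Box\}$, relevant only at odd indices. Two symbols, in order of appearance, are *related* if they form a pair in $\mathrm{Rel}$. The blank $\Box$ is related to nothing.
- Possibly a *marker*. This is either of kind A, with a number in $[0..2K+1]$, or of kind B, with a number in $[0..2K]$. We write $\#$ for the A-marker with number $2K+1$.

Fields are coded in binary by propositions, and unused codes mean $\Box$ or no marker. A marker is present only if two *enabling* propositions both hold. In synthesis, one is an input and the other an output, so either player can prevent all markers.

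A *format error* is a pair of consecutive letters whose indices are not consecutive modulo $2K$. Three consecutive letters starting at an odd index are also a format error if their outer data symbols $\gamma,\gamma'$ are not blank and $(\gamma,e,\gamma')\notin\mathrm{Adj}$. Here $e$ tells whether the middle letter is a wrap.

For $i\in[0..K-1]$, an *$i$-error* is an infix that exhibits one of the following.

1. The carry is $0$ at index $0$, or at another even index it differs from $a\wedge c$ two letters earlier. Or the bit $a$ at index $2i$ differs from $a\oplus c$ at the previous letter of index $2i$.
2. Two successive $\#$'s have different indices, or differ in the value of $a$ at the first letter of index $2i$ from there on.
3. No $\#$ occurs from a wrap up to, but excluding, the next wrap.
4. A $\#$ has an odd index, or the data symbol just after a $\#$ is related to the one just before the next $\#$.

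A set of infixes *recurs* in $w$ if every suffix of $w$ contains one of them. We say that $w$ is *formatted* if format errors do not recur, and that $X_i$ *holds* if $i$-errors do not recur. By convention, $X_K$ always holds.

Suppose that $w$ is formatted and every $X_i$ holds. By item 1, its indices and its bits $a,c$ eventually follow a $K$-bit binary counter, whose period is $N$ letters. An index together with the next $K$ counter bits determines a position in this period. So, by items 2 and 3, $\#$ eventually occurs exactly every $N$ letters.

Let $\mu(w)$ be the least number of a recurring marker, or $2K$ if no marker recurs. Define $g(w)$ by the first case that applies:
$$g(w)=\begin{cases}1&\text{if $w$ is not formatted, or markers of both kinds recur,}\\ 2+\mu(w)&\text{if A-markers do not recur,}\\ 2+|\{\,0\le j<\mu(w) : X_{\lfloor j/2\rfloor}\text{ holds}\,\}|&\text{otherwise.}\end{cases}$$
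Our language is $L=\{w\mid g(w)\text{ is even}\}$.

**Lemma 6.1 (The specification).** *$L$ is defined by a circuit of size $O(h)+|\Gamma|^{O(1)}$, and by a formula of length polynomial in $K$ and $|\Gamma|$. Each can be constructed in time polynomial in its bound.*

### 6.2 Its ranks

Membership in $L$ ignores finite prefixes, so there is a single class and we write $\rho(v)$ for $\Omega(u,v)$. A word is *plain* if it has no markers and no format errors. It is *consistent* if its indices, and its bits $a,c$ at even indices, agree with a segment of the correct counter sequence.

**Lemma 6.2 (Ranks of infixes).** *A plain finite word $v$ has $\rho(v)\in\{2K+2,2K+3\}$. We have $\rho(v)=2K+3$ iff $v$ is consistent and one of the following holds.*

- *$|v|\le N-2$.*
- *$|v|=N-1$, $v$ starts at an odd index, and its first and last data symbols are not related.*

**Lemma 6.3 (Ranks of letters).**

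1. *Let $w$ be plain and consistent, and let $t\ge N-1$. The $t$-th letter has rank $2K+3$ if its index is odd and the data symbols at $t-N+2$ and $t$ are not related. Otherwise it has rank $2K+2$.*
2. *Let $w$ have a plain suffix. For all but finitely many green positions $t$ of odd index, $w[t-N+2..t]$ is consistent and its first and last data symbols are related.*

Thus the best period value, $(0,1)$, requires $\mathrm{Rel}$ to hold at distance $N-2$, although every plain infinite word is in $L$.

### 6.3 Consequences

**Theorem 6.4 (Size).** *For every $h$ there is a specification, with a circuit of size $O(h)$ and a formula of length $2^{O(h)}$, that has the following properties.*

1. *Every monitor for it has at least $2^{N/2-1}$ states.*
2. *Some finite Mealy machine realizes it with period value $(0,1)$ on all lasso traces.*
3. *Every Mealy machine that realizes it with period value above $(0,\frac{15}{16})$ on all lasso traces has at least $\frac12e^{(N-2)/16}$ states.*

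**Theorem 6.5 (Hardness).** *Robust synthesis is 2EXPTIME-hard for formulas and 3EXPTIME-hard for circuits. Robust model checking is EXPSPACE-hard for formulas and 2EXPSPACE-hard for circuits. This holds for fixed thresholds and, in model checking, for a one-vertex graph.*

These two theorems complete the proof of Theorem 1.3.

## 7 Conclusions

We have shown that an LTL formula reaches only polynomially high in Wagner's hierarchy. As a result, systems with a prescribed period value can be synthesized in doubly exponential time. Sharing of subformulas, which is harmless for the usual decision problems of LTL, costs exactly one exponential here.

We do not know the best degree in Theorem 1.2. An explicit parity condition shows that it is at least one. We have also not treated past operators, or thresholds on the spoke value.

## A Omitted proofs

### Proof of Lemma 3.4

We prove the three items together, for all recurrent words, by induction on $\psi$. Item 3 follows from item 2 and the recurrence of $w'$. With $w'=w$, it says that each truth value is taken either never or infinitely often.

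For item 1, let $\psi=\alpha\mathbf U\beta$ be non-local. By item 3 for the light child, the trigger never holds. If $\beta$ is light, then $\psi$ is false everywhere. If $\alpha$ is light, then $\psi$ agrees everywhere with $\mathbf F\beta$. This is constant, because $\beta$ holds never or infinitely often.

Item 2 is immediate for leaves, and follows from the induction hypothesis for $\mathbf X$ and the Boolean connectives. For a non-local until it follows from item 1, applied to both words.

Finally, let $\psi=\alpha\mathbf U\beta$ be local. Then $\beta\vee\neg\alpha$ holds at some position $s\ge t$ of $w$. The truth values of $\alpha$ and $\beta$ on $[t..s]$ determine that of $\psi$ at $t$, whatever follows. Apply the induction hypothesis to $\alpha$ and $\beta$ at these finitely many positions, and choose $l$ to cover all the resulting infixes. ∎

### Proof of Lemma 3.5

We use induction on $|\psi|$. Follow heavy children from $\psi$ down to a leaf. Let $\nu_1,\dots,\nu_m$ be the binary nodes on this path, from the bottom up, and let $\lambda_j$ be the light child of $\nu_j$.

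*Disturbances.* Say that $\nu_j$ is *disturbed* at a step if a mode in $\lambda_j$ changes, or if $\nu_j$ is an until node that passes between local and non-local. The first happens $P(\lambda_j)-1$ times. While the modes in $\lambda_j$ stay fixed, Lemma 3.4(3) shows that a local $\nu_j$ stays local. So $\nu_j$ switches at most once in each of these $P(\lambda_j)$ intervals. The number $\Lambda$ of disturbances, counted as pairs of a node and a step, therefore satisfies
$$\Lambda\le\sum_j\big(2P(\lambda_j)-1\big).$$

*Flips.* Consider a step $i$ that changes a mode in $\psi$ but disturbs no node. Let $\nu=\alpha\mathbf U\beta$ be the lowest node on the path whose mode changes. We call the step a *flip* of $\nu$.

The node $\nu$ is non-local before and after the step. Its light child is $\alpha$, since otherwise it would be false both times. Hence it agrees with $\mathbf F\beta$ on both words. No mode in $\beta$ changes at this step, so by Lemma 3.4(3) the change is from false to true. Thus $\beta$ holds nowhere in $w_i$ and somewhere in $w_{i+1}$.

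It follows that *at two different flips of $\nu$, the views of $\beta$ differ*. Indeed, let the flips be steps $i<i'$. Then $\beta$ holds somewhere in $w_{i+1}$ and nowhere in $w_{i'}$, and $w_{i'}$ contains every infix of $w_{i+1}$. Equal views would contradict Lemma 3.4(3).

*Counting flips.* On a given word, a *stretch* runs along the path from a non-local until node down to the next such node, or to the leaf if there is none. Both ends are included. Each node lies in at most two stretches.

For a flip of $\nu$ at step $i$, let $S$ be the stretch on $w_i$ whose top is $\nu$. If no node of $S$ was disturbed before step $i$, charge the flip to $\nu$ and put $i_0=0$. Otherwise charge it to a latest earlier disturbance of a node of $S$, and let $i_0$ be the step of that disturbance.

No node of $S$ is disturbed between $w_{i_0+1}$ and $w_i$. So $S$ is already a stretch on $w_{i_0+1}$, and the modes in its light subtrees are the same on both words. Given $i_0$ and $S$, the view of $\beta$ on $w_i$ is therefore determined by at most one bit, the truth value of the non-local node at the bottom of $S$. Hence at most two flips share $i_0$ and $S$.

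Each disturbance is thus charged at most four times, and each node at most twice. Every step counted by $P(\psi)$ contains a disturbance or is a flip, so
$$P(\psi)\le1+5\Lambda+2m\le1+10\sum_jP(\lambda_j)\le1+10\sum_j|\lambda_j|^4.$$

Put $s_0=1$ and $s_j=|\nu_j|=s_{j-1}+|\lambda_j|$. Since $|\lambda_j|\le s_{j-1}$, we have $s_j^4-s_{j-1}^4\ge15|\lambda_j|^4$. Summing over $j$ gives $P(\psi)\le s_m^4=|\psi|^4$. ∎

### Proof of Theorem 3.2

Given a flower, let $w_i$ be an infinite product of $x_1,\dots,x_i$ in which every finite sequence of these words appears. Then $w_i$ is recurrent, and $w_{i+1}$ contains all its infixes.

Suppose that no mode in $\varphi$ changes at step $i$. Let $y$ be a finite initial part of the product $w_i$, and put $w'=yw_{i+1}$. This word is recurrent. It has the same modes as $w_{i+1}$, because being local ignores finite prefixes and non-local nodes are constant.

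By Lemma 3.4(2), if $y$ is long enough then every subformula has the same truth value at position $1$ of $w_i$ and of $w'$. These values and the word $u$ determine, by backward induction along $u$, whether $\varphi$ holds on $uw_i$ and on $uw'$. So the two words have equal parity. But the flower gives them parities $i+e$ and $i+1+e$.

Hence every step changes a mode, and $k\le P(\varphi)\le|\varphi|^4$. ∎

### Proof of Lemma 4.2

We use two observations for $c\ge1$.

(i) If $w$ has a tail in $\mathcal N_{c-1}$ and $\mathrm{par}(w)\equiv c$, then $w$ has a tail in $\mathcal N_c$. To see this, pair the tail with an accepting run of $\mathcal B_{c\bmod2}$ on $w$. The resulting path eventually stays in one component, where it visits accepting states.

(ii) If $uw'$ has a tail $w'$ in $\mathcal N_c$ that visits accepting states infinitely often, then $\mathrm{par}(uw')\equiv c$. Indeed, $\mathcal B_{c\bmod2}$ then accepts $u'w'$ for some $u'\sim u$.

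*Item 1.* We use induction on $c$. Every word has a tail in $\mathcal N_0$, so let $c\ge1$.

Suppose that $w$ has a tail in $\mathcal N_c$. It projects to a tail in $\mathcal N_{c-1}$, so $\Omega(w)\ge c-1$. Assume that $\Omega(w)=c-1$, with witness $I$. At every point of $I$ within the tail, insert the label of a cycle of $\mathcal N_c$ that starts at the current state and passes through an accepting state. These insertions preserve classes. The new word has parity $c$ by (ii), and rank at least $c-1$ by induction. This contradicts the choice of $I$.

Now suppose that $w$ has no tail in $\mathcal N_c$. By König's lemma there are positions $i_1<i_2<\cdots$ such that no infix $w[i_j+1..i_{j+1}]$ labels a path from a state of class $[w[..i_j]]$. Let $I$ be the set of these positions. Insertions at $I$ preserve these infixes and the classes before them. So no word in $\mathrm{inj}_I(w)$, including $w$ itself, has a tail in $\mathcal N_c$. By (i) and induction, each such word of parity $c$ has rank below $c-1$. If $\mathrm{par}(w)\equiv c$, this applies to $w$. Otherwise $I$ witnesses $\Omega(w)\le c-1$.

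*Item 2.* A path labeled $v$ in $\mathcal N_c$, from a state of class $[u]$, extends to a nonempty cycle labeled $vz$. Then $uvz\sim u$, and $u(vz)^\omega$ has a tail in $\mathcal N_c$. Conversely, if $uvz\sim u$, every tail of $u(vz)^\omega$ reads $v$ from a state of class $[u]$. Now apply item 1.

*Item 3.* Take a state of $\mathcal N_c$, of class $[u]$, and let $s_j$ be its projection to $\mathcal N_j$. For $i\in[1..c]$, let $x_i$ label a cycle of $\mathcal N_{c+1-i}$ at $s_{c+1-i}$ through an accepting state. By projection, $x_1,\dots,x_i$ all label cycles at $s_{c+1-i}$. By (ii), these words form a flower. ∎

### Proof of Theorem 4.4

By Lemma 4.2(3), only $\mathcal N_0,\dots,\mathcal N_k$ can be nonempty. Together they have at most $1+b+\dots+b^k\le M$ states of any one class. There are at most $2^b$ classes.

Let $w[..t]$ be the word read so far, with its white and black letters deleted. The monitor stores the class of $w[..t]$, the rank of the previous letter, and the list of profiles
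$$\pi(w[..j),w[j..t]),\qquad j=r(t),\dots,t,$$
without repetitions. These profiles form a chain of sets of states of one class. So the list has at most $M+1$ entries of $M$ bits each.

If the next letter leads to a trivial class, the monitor outputs white or black, and keeps its class and list. Otherwise it appends $\pi(w[..t],\varepsilon)$ to the list and advances every entry by the letter. By Lemma 4.2(2), the entries before and after this step give $\Omega(w,j,t)$ and $\Omega(w,j,t+1)$ for all $j\in[r(t)..t+1]$. They also determine which suffixes are equivalent.

Indices represented by the same entry are consecutive, and pass the same tests in Definition 2.3. So the monitor can find the entry that represents $r(t+1)$. It outputs the rank and color, and discards the earlier entries and the repetitions.

For the space bound, represent a class by the least reachable set of states of $\mathcal B_0$ that accepts the corresponding language. Language equivalence of such sets can be tested in space polynomial in $b$ [SVW87]. Membership of a state or transition in $\mathcal N_c$ reduces to reachability questions on states of size polynomial in $b$ and $c$, with recursive calls for $\mathcal N_{c-1}$. By Savitch's theorem, the whole recursion uses space polynomial in $b$ and $k$. Inequivalence of two suffixes is a reachability question on triples consisting of a class and two profiles, and uses space polynomial in $M$. ∎

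### Proof of Theorem 5.1

Let $G$ be the product of the monitor, a DPA for $L$, and a flag recording the color of the first white or black letter. For model checking, include the given graph in the product. Let $V$ be the set of vertices, and call a vertex *decided* if its flag is set. Lasso traces are exactly the labels of lasso-shaped paths, and their values are determined by the closed walk that is repeated.

Give an edge with score $(s_1,s_2)$ the integer weight
$$Tq(s_1-\theta_1)+q(s_2-\theta_2),\qquad\text{where } T=2q|V|+1.$$
On a simple cycle, the sign of the total weight gives the lexicographic comparison of the average score with $\theta$. The same holds for every closed walk through undecided vertices, since there $s_1=0$ throughout.

*Model checking.* We look for a reachable closed walk of value at most $(a,\theta)$. Decompose such a walk into simple cycles. If $a=1$, or if the walk is decided, one of these cycles already has value at most $(a,\theta)$.

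In the remaining case, the walk is undecided, its least DPA rank $p$ is odd, and its weight is at most zero. If none of its simple cycles has negative weight, all have weight zero, and one through rank $p$ suffices. Otherwise, join a negative simple cycle to a vertex of rank $p$ by a closed walk of length at most $2|V|$ within the original walk. Then repeat the negative cycle until the total weight is negative.

So there is a witness of length polynomial in $|V|$ and $q$. It can be guessed on the fly, and Savitch's theorem gives the space bound.

*Synthesis.* View $G$ as a game in which the environment chooses an input and the system then chooses an output. Vertices whose flag is black are losing.

On vertices whose flag is white, only the scores matter. Solve the mean-payoff game with the weights above. It is positionally determined, and can be solved in pseudo-polynomial time [EM79, ZP96]. From each vertex there are two possibilities. Either the system has a positional strategy under which all reachable simple cycles are nonnegative, and then all closed walks have average score at least $\theta$. Or the environment has a positional strategy under which they are all negative, and then it forces a lasso of period value below $\theta$ against every finite machine. Replace the decided vertices by winning and losing sinks accordingly.

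It remains to find a finite-memory strategy under which all reachable closed walks are accepting and have nonnegative weight. These are exactly the finite-memory strategies that win the energy parity game with some initial credit. That is, they satisfy the parity condition and keep the running sum of weights bounded below. By [CD12], finite memory suffices in these games. Moreover, the winner of a game of size $m$, with $d$ ranks and weights bounded by $W$, can be found in time $m^{O(d)}W^{O(1)}$. Here $m=2^{M^{O(1)}}$, $d=O(b)$ and $W=O(q^2|V|)$. ∎

### Proof of Lemma 6.1

A word is in $L$ iff it is formatted, markers of both kinds do not recur together, and one of the following holds:

- $\mu$ is even;
- A-markers recur, $\mu=2i+1$ for some $i<K$, and $X_i$ fails.

When a marker recurs, the bits of $\mu$ are given by Example 1.1, with $C_0$ stating that a marker is present. These formulas have the same truth value at every position. So a Boolean combination $\mathit{at}$ of them and of the index bits can state that the current index is $2\lfloor\mu/2\rfloor$.

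For $i=\lfloor\mu/2\rfloor$, the start of an $i$-error is expressed with $\mathit{at}$ and a bounded nesting of $\mathbf X$ and $\mathbf U$. For instance, $\neg\mathit{at}\,\mathbf U\,(\mathit{at}\wedge a)$ reads the next counter bit of index $2i$, and $\mathbf X(\neg\#\,\mathbf U\,(\#\wedge\chi))$ evaluates $\chi$ at the next $\#$. Indices are compared bit by bit, and $\mathrm{Adj}$ and $\mathrm{Rel}$ are listed explicitly. Then $X_i$ says that, from some point on, no such error starts. Being formatted is expressed in the same way.

This uses $O(h)+|\Gamma|^{O(1)}$ distinct subformulas. Written out, the bits of $\mu$ have length $2^{O(h)}$, and the remaining constructions increase the length only polynomially. ∎

### Proof of Lemma 6.2

*First, $\Omega(w)\le g(w)$ for every $w$.* Consider the following finitely many sets of infixes: the format errors, each marker, and the $i$-errors for each $i$. Choose $I$ such that every set that recurs in $w$ has an occurrence between any two successive points of $I$. These sets then recur in every $w'\in\mathrm{inj}_I(w)$.

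We claim that $g(w')\le g(w)$. This is clear if $g(w')=1$, and $g(w)=1$ implies $g(w')=1$. So assume that both exceed $1$.

If a marker recurs in $w$, the same kind recurs in $w'$. Also $\mu(w')\le\mu(w)$, and every $X_i$ that holds in $w'$ holds in $w$. The claim follows.

If no marker recurs in $w$, then $g(w)=2K+2$. Since $\#$ does not recur, some $X_i$ with $i<K$ fails in $w$, and hence in $w'$. So $g(w')\le2K+2$.

By the claim, every $w'\in\mathrm{inj}_I(w)$ of opposite parity has $g(w')<g(w)$. Induction on $g$ gives $\Omega(w)\le g(w)$.

*Second, equality holds for good words.* Call a formatted word *good* if A-markers do not recur in it, or if B-markers do not recur and every $X_i$ holds. We show by induction on $\mu$ that a good word has rank at least $\mu+2$.

If $\mu=0$, the word is in $L$. For every $I$ we can leave $L$ by inserting format errors, so the rank is at least $2$.

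If $\mu>0$, insert a block of $N$ letters at every sufficiently late point of a given set $I$. The block continues the indices and has blank data. If A-markers do not recur, its only marker is a B-marker with number $\mu-1$. Otherwise it also continues the counter and the periodic occurrences of $\#$, and has one further A-marker, with number $\mu-1$. No error is created, since each new pair of data symbols tested by $\mathrm{Adj}$ or $\mathrm{Rel}$ contains a blank. The result is a good word of opposite parity, whose least recurring number is $\mu-1$. It has rank at least $\mu+1$, so the original word has rank at least $\mu+2$.

*Now let $v$ be plain.* Padding with blank data extends it to a plain word $(vz)^\omega$, which has rank $2K+2$. No word has rank above $2K+3$. A word $(vz)^\omega$ attains this rank iff it has no errors and its only markers are $\#$'s.

In such a word the counter is correct, and $\#$ occurs every $N$ letters, at even indices. So $v$ is consistent and $|v|\le N-1$. If $|v|=N-1$, then $v$ fills the gap between two $\#$'s, and the stated conditions follow from the absence of errors of type 4.

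Conversely, a word of length $N-1$ satisfying these conditions is completed to such a period by one letter carrying $\#$. A consistent word of length at most $N-2$ can be padded with blank data to a consistent word of length $N-1$ that starts at an odd index. At least one end of the padded word is blank, so its end symbols are not related. ∎

### Proof of Lemma 6.3

Call a plain word *high* if it has rank $2K+3$, and *low* otherwise. By Lemma 6.2, the empty word is high, and infixes of high words are high. A *drop at $t$* is a low infix $w[j..t]$ such that $w[j..t-1]$ is high.

We first observe:

(∗) If $t$ has an odd index, every drop at $t$ is consistent, has length $N-1$, and has related end symbols.

Indeed, $w[j..t-1]$ is consistent, and appending a letter of odd index preserves consistency. High words of length $N-1$ end at an odd index, so $w[j..t-1]$ has length at most $N-2$. Since $w[j..t]$ is low, Lemma 6.2 gives (∗).

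*Item 1.* We show that a letter of a plain word has rank $2K+2$ iff there is a drop at its position. Let $s_t$ be the least $j\le t+1$ such that $w[j..t]$ is high. We prove the following by induction on $t$.

- If there is a drop at $t$, then $r(t)=s_t-1$.
- Otherwise $r(t)\ge s_t$, and $w[r(t)..t]$ is equivalent to $w[s_t..t]$.

This holds for $t=0$. For the step, put $i=r(t-1)$ and $s=s_{t-1}$. There is a drop at $t$ iff $w[s..t]$ is low.

Suppose that it is low. If $i=s-1$, then $w[i..t]$ is low, and $j=s$ shows that $t$ is influential. Otherwise $w[i..t]$ is low by equivalence, and $j=i$ shows that $t$ is influential. In both cases $r(t)$ starts the shortest low suffix, so $r(t)=s_t-1$.

Suppose that it is high. Then $s_t=s$, no suffix changes its rank, and $t$ is not influential. The index $l$ of Definition 2.3 is $\max(i,s)$. The word $w[l..t]$ is equivalent to $w[s..t]$, and hence so is $w[r(t)..t]$. This completes the induction.

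Now let $w$ be consistent and $t\ge N-1$. If $w[t-N+2..t]$ is low, it is a drop, because its proper prefixes are high. If it is high, then $t$ has an odd index and the end symbols are not related. By (∗), there is then no drop at $t$.

*Item 2.* A green letter has even rank, which is below $\rho(\varepsilon)=2K+3$. So some $j\le t$ satisfies $\rho(w[j..t])<\rho(w[j..t-1])$. If $t$ is influential, this is part of the definition. Otherwise the letter has rank $\rho(w[t])$, and we take $j=t$.

For fixed $j$, the rank $\rho(w[j..t])$ never increases with $t$, so each $j$ serves only finitely many $t$. Hence, for all but finitely many green $t$, the index $j$ lies in the plain suffix. Then $w[j..t]$ is a drop, and (∗) applies. ∎

### Proof of Theorem 6.4

Let a data symbol consist of an input bit and an output bit. Let $\mathrm{Adj}$ allow everything. Let $\mathrm{Rel}$ require the later output bit to equal the earlier input bit. The only inputs are this input bit and one enabling proposition. Put $E=N-2$.

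*Item 1.* Consider plain consistent words of length $E$ that have no blanks and differ only in the input bits at their $E/2$ odd indices. Suppose that two of them differ at position $j$. Extend both by the same plain, consistent, non-blank letters up to position $j+E$. By Lemma 6.3(1), their last letters have different ranks. So a monitor must separate all $2^{E/2}$ words.

*Item 2.* The machine disables markers, runs the counter, and repeats each input bit after $E$ steps. Its traces are plain, and hence in $L$. By Lemma 6.3(1), all letters eventually have rank $2K+2$, and so are green.

*Item 3.* Let a correct machine have $s<\frac12e^{E/16}$ states, and let the environment disable markers. On the input $0^E$, the machine produces one of at most $s$ sequences of output bits, depending on its state.

Choose $u\in\{0,1\}^E$ uniformly at random. Fix one of these sequences and a parity of positions. By Hoeffding's inequality, $u$ differs from the sequence in fewer than $E/8$ of the $E/2$ positions of that parity with probability at most $e^{-E/16}$. So some $u$ avoids all these events, of which there are at most $2s$.

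On the input $(u0^E)^\omega$, the trace is a lasso in $L$ without markers, so it has a plain suffix. By Lemma 6.3(2), eventually at least $E/8$ letters in each input period of length $2E$ are not green. The period value is at most $(0,\frac{15}{16})$. ∎

### Proof of Theorem 6.5

Take an alternating Turing machine with binary branching, and an input of length $\ell$. Assume that every branch uses at most $S$ cells and halts in fewer than $2^S$ steps. A step counter ensures this at the cost of a constant factor in space. Let $K\ge2$ be the least power of two with $2^K\ge S$, and put $W=N/2$.

*Tables.* We use sequences of rows of $W$ cells. A row holds a configuration, a bit that selects its successor, and a $W$-bit clock. The rules are as follows.

- The clock increases by one, modulo $2^W$, from each row to the next.
- A row whose clock is zero holds the initial configuration.
- Any other row holds the successor selected in the previous row. Accepting configurations repeat.
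- No row holds a rejecting configuration.

As in the classical reduction to tiling [Chl86], these rules can be expressed by constraints on horizontally adjacent cells and on vertically adjacent cells, given the row boundaries. The cell alphabet has size polynomial in $\ell$.

We write the table cell by cell in the data symbols. A data symbol consists of an input bit, the current cell, and a copy of the previous cell. The relation $\mathrm{Adj}$ checks the copy and the horizontal constraints, with a new row starting after each wrap. It also requires that in a universal configuration, the selecting bit equals the input bit at the start of the row.

Data symbols at distance $N-2$ are $W-1$ cells apart. So $\mathrm{Rel}$ can check the vertical constraint between the copied cell of the earlier symbol and the current cell of the later one. Again, the only inputs are the input bit and one enabling proposition.

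*Synthesis.* Take $\theta=(0,1)$. Suppose that the Turing machine accepts. The system disables markers, runs the counter, and writes the table using a winning strategy for the existential choices. This takes finite memory. By Lemma 6.3(1), all its lasso traces have value $(1,(0,1))$.

Suppose that the Turing machine rejects. Let the environment disable markers, and make the universal choices by a positional winning strategy. It computes the current configuration from the last $W$ cells, and chooses arbitrarily if they are malformed. This also takes finite memory, so against a finite system the trace is a lasso.

Assume that this lasso has value $(1,(0,1))$. Then it has a plain suffix. Its scores are ultimately periodic, so almost all its letters are green. By Lemma 6.3(2), eventually every infix of length $N-1$ that ends at an odd index is consistent and has related end symbols. Hence the counter is eventually correct, and all rules of the table eventually hold. A later row has clock zero. From there the environment reaches a rejecting configuration before the clock returns to zero, which is a contradiction.

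*Model checking.* Use a deterministic Turing machine, and the one-vertex graph that allows every letter in which a fixed enabling proposition is false. By the same argument, some lasso trace has value $(1,(0,1))$ with respect to $L$ iff the machine accepts.

No word has rank $0$ with respect to $L$, since inserting format errors always leads out of $L$. By induction in Definition 2.1, complementing $L$ therefore lowers every rank by one. This preserves the reset points, exchanges green with red, and negates all values. So the Turing machine rejects iff every lasso trace has value above $(-1,(0,-1))$ for the negated specification.

*Sizes.* If $S$ is exponential in a polynomial of $\ell$, then $K$ is polynomial in $\ell$, and Lemma 6.1 gives a formula of polynomial length. If $S$ is doubly exponential, then $h$ is polynomial, and it gives a circuit of polynomial size. Alternating exponential space equals 2EXPTIME, and alternating doubly exponential space equals 3EXPTIME [CKS81]. The four hardness results follow. ∎
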